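# Stochastic Strictly Contractive Peaceman–Rachford Splitting as a Method of Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the $O(1/t)$ ergodic convergence rate of SS-PRSM, the stochastic Peaceman–Rachford splitting method of Ma, Ma, Na and Peng. After a shift of the multiplier, the two dual updates of SS-PRSM merge into one step of the classical method of multipliers. The augmented Lagrangian values then telescope, and we obtain a bound on a single augmented Lagrangian whose penalty is proportional to $t$. The known estimates, with their explicit constants, follow by completing a square. The proof covers the full range of relaxation factors and all positive semidefinite proximal terms. It uses no primal–dual variational inequality, no block-matrix calculus and no dual solution.

## 1 Introduction

The problem studied in this paper is

$$
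\min_{x\in\mathcal X,\ y\in\mathcal Y}\ \theta_1(x)+\theta_2(y)\quad\text{s.t.}\quad Ax+By=b,\qquad \theta_1=\frac1n\sum_{i=1}^n f_i, \tag{1}
$$

with convex functions $\theta_1,\theta_2$ and convex sets $\mathcal X,\mathcal Y$.

He et al. [5] introduced the strictly contractive Peaceman–Rachford splitting method (PRSM) for such problems. Gu, Jiang and Han [4] added proximal terms and allowed two different relaxation factors $\alpha,\gamma$. Ma, Ma, Na and Peng [8] replaced the exact $x$-update by an inner loop of stochastic variance reduced gradient (SVRG) steps [6], as Zhao, Li and Zhou [12] had done for the alternating direction method of multipliers (ADMM). The main theorem of [8] is that the resulting method, SS-PRSM, has ergodic rate $O(1/t)$, where $t$ counts outer iterations. A later version by Na, Ma and Kolar [10] spells out the hypotheses.

The analysis in [8, 10] follows [4]. It writes the iteration as a perturbed primal–dual variational inequality and manipulates five block matrices. The underlying contraction theorem of [4] treats $\gamma<1$, $\gamma=1$ and $\gamma>1$ by separate estimates.

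The most economical earlier argument that we know for the full parameter range is due to Bai, Han, Sun and Zhang [2], who use a different inner solver. They merge the three cases, but still use the variational inequality, an auxiliary predictor sequence, four block matrices and a semidefiniteness lemma. Adona and Gonçalves [1] instead work through the hybrid proximal extragradient framework. Lu and Yang [7] give a short proof for classical ADMM, which is the case $(\alpha,\gamma)=(0,1)$.

Our proof estimates function values directly. Its features are the following.

1. In terms of a shifted multiplier $\mu_k$, SS-PRSM is an inexact method of multipliers with penalty $\sigma=(\alpha+\gamma)\beta$. The average of $t$ steps of such a method is controlled by one augmented Lagrangian with penalty $\sigma t$ (Lemma 1). This replaces the variational inequality and the matrices.

2. Apart from telescoping terms and the inner-loop error, one iteration leaves only two squared residuals, with coefficients $\alpha-1$ and $\gamma-1$ (Lemma 3). For $\gamma\le1$ nothing remains to be estimated. Larger $\gamma$ needs one use of monotonicity (Lemma 4).

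3. The resulting inequality contains no test multiplier. It implies the bounds for the variational gap, for the residual norm and for its square.

Several ingredients are known. Lemma 2 is the standard estimate for stochastic gradient steps [11], used in the same role in [8, 10, 12]. The comparison of consecutive $y$-updates in Lemma 4 goes back to Fortin and Glowinski [3] and is used for PRSM in [4]; for $\gamma>1$ our weights are those of [2, Lemma 4.5]. The substitution defining $\mu_k$ is implicit in the congruence used to check semidefiniteness in [2, Lemma 4.4]. Malitsky [9] interpreted the primal–dual hybrid gradient method as a penalty method with linearly growing penalty, and Lemma 1 is in that spirit. Everything we use is proved below.

## 2 Background

### 2.1 Related Algorithms

Write $u=(x,y)$, $\theta(u)=\theta_1(x)+\theta_2(y)$ and $r(u)=Ax+By-b$. The augmented Lagrangian with penalty $c>0$ is

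$$
L_c(u;\lambda)=\theta(u)-\langle\lambda,r(u)\rangle+\frac c2\|r(u)\|^2
=\theta(u)+\frac{\|\lambda-c\,r(u)\|^2-\|\lambda\|^2}{2c}. \tag{2}
$$

The method of multipliers minimizes $L_c(\cdot\,;\lambda)$ jointly in $(x,y)$ and then replaces $\lambda$ by $\lambda-c\,r(u)$. The method of [4] minimizes in $x$ and $y$ in turn, with proximal matrices $S,T\succeq0$, and moves the multiplier after each minimization.

### 2.2 Notations

For $P\succeq0$ let $\|z\|_P^2=\langle Pz,z\rangle$. For the iterates $u_k=(x_k,y_k)$ and $w_k=(u_k,\lambda_k)$, put

$$
r_k=r(u_k),\qquad r_{k+1/2}=r(x_{k+1},y_k),\qquad \Delta_k=y_k-y_{k-1},\qquad \bar u_t=\frac1t\sum_{k=1}^t u_{k+1}.
$$

Fix any feasible point $u^*=(x^*,y^*)$ of (1), for example a solution, and define

$$
V_k=\|x_k-x^*\|_S^2+\|y_k-y^*\|_T^2+(1-\alpha)\beta\|B(y_k-y^*)\|^2,
$$

$$
W_k=\begin{cases}0,&\gamma\le1,\\[2pt]
\dfrac{1-\alpha}{1+\alpha}\|\Delta_k\|_T^2+\dfrac{(1-\gamma)^2}{1+\alpha}\,\beta\|r_k\|^2,&\gamma>1.\end{cases}
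$$

## 3 Scalable Stochastic PRSM

### 3.1 The Algorithm

**Algorithm 1 (SS-PRSM [8, 10]).** Choose $\beta>0$, $S,T\succeq0$, $x_0\in\mathcal X$, $y_0\in\mathcal Y$ and $\lambda_0$. For $k=0,1,2,\dots$:

1. Set $h_0=x_k$ and $z_k=\nabla_xL_\beta(u_k;\lambda_k)$. Choose $\eta_k>0$ and an integer $M_k\ge1$.
2. For $m=0,\dots,M_k-1$, draw $i_m$ uniformly from $\{1,\dots,n\}$, independently of the past, and set
$$
\begin{aligned}
g_m&=\nabla f_{i_m}(h_m)-\nabla f_{i_m}(x_k)+(\beta A^TA+S)(h_m-x_k)+z_k,\\
h_{m+1}&=\Pi_{\mathcal X}(h_m-\eta_kg_m).
\end{aligned}
$$
3. Set $x_{k+1}=\frac1{M_k}\sum_{m=0}^{M_k-1}h_m$ and $\lambda_{k+1/2}=\lambda_k-\alpha\beta r_{k+1/2}$.
4. Take $y_{k+1}\in\arg\min_{y\in\mathcal Y}L_\beta(x_{k+1},y;\lambda_{k+1/2})+\frac12\|y-y_k\|_T^2$.
5. Set $\lambda_{k+1}=\lambda_{k+1/2}-\gamma\beta r_{k+1}$.

We include the projection $\Pi_{\mathcal X}$, as in [12]. The analyses in [8, 10] omit it and take the inner iterates to remain in $\mathcal X$. In that case the projection does nothing, so their setting is covered.

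### 3.2 The Shifted Multiplier

Define

$$
\sigma=(\alpha+\gamma)\beta,\qquad \mu_k=\lambda_k-\alpha\beta B(y_k-y^*).
$$

Since $B\Delta_{k+1}=r_{k+1}-r_{k+1/2}$, steps 3 and 5 combine to give

$$
\mu_{k+1}=\mu_k-\sigma r_{k+1}. \tag{3}
$$

This is the dual update of the method of multipliers with penalty $\sigma$.

The bounds of [4, 8, 10] are expressed through the matrix

$$
G=\begin{pmatrix}S&0&0\\0&T+\frac{\alpha+\gamma-\alpha\gamma}{\alpha+\gamma}\beta B^TB&-\frac{\alpha}{\alpha+\gamma}B^T\\0&-\frac{\alpha}{\alpha+\gamma}B&\frac1\sigma I\end{pmatrix}.
$$

We need it only to state our result in the same form. Because $\alpha+\gamma-\alpha\gamma=(1-\alpha)(\alpha+\gamma)+\alpha^2$, we have

$$
\|w_1-(u^*,\lambda)\|_G^2=V_1+\frac1\sigma\|\mu_1-\lambda\|^2\qquad\text{for every }\lambda. \tag{4}
$$

## 4 Convergence Analysis

**Assumptions.**

1. $\theta_1,\theta_2,\mathcal X,\mathcal Y$ are convex, and the minimum in step 4 is attained.
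2. $\mathcal X$ is closed with diameter at most $D$, and each $\nabla f_i$ is $\nu$-Lipschitz on $\mathcal X$.
3. $-1<\alpha\le1$, $\ \alpha+\gamma>0$, and $(1-\gamma)^2\le(1+\alpha)(2-\alpha-\gamma)$.

For $0\le\alpha<1$ and $\gamma>0$, Assumption 3 says exactly that

$$
\gamma\le\tfrac12\Big(1-\alpha+\sqrt{(1+\alpha)^2+4(1-\alpha^2)}\Big).
$$

It therefore includes the whole range of [4, 10]. It describes the same region as in [2].

Let $E_k$ denote expectation conditional on the draws made before outer iteration $k$. Let $N_k>0$ be any number, determined by those draws, such that $E_k\|g_m\|^2\le2N_k$ for all $m<M_k$. With $C_L=(\nu+\beta\|A\|^2)D$, the triangle inequality gives $\|g_m\|\le C_L+\|S\|D+\|z_k\|$. So we may take $N_k=C_L^2+2\|z_k\|^2+2\|S\|^2D^2$, which is the form used in [8], or $N_k=(C_L+\|S\|D)^2+\|z_k\|^2$ as in [10]. Put

$$
\varepsilon_k=\frac{D^2}{2\eta_kM_k}+\eta_kN_k.
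$$

The choices in steps 1 and 4 may be any functions of the earlier draws. By induction each iterate takes finitely many values, so all expectations below are finite sums.

**Normalization.** In the four lemmas we assume

$$
u^*=0,\qquad b=0,\qquad\theta_1(0)=\theta_2(0)=0,\qquad\beta=1.
$$

To arrange this, translate $u^*$ to the origin, subtract constants from $\theta_1,\theta_2$, multiply $A,B$ by $\sqrt\beta$, and divide the multipliers by $\sqrt\beta$. These changes preserve the algorithm and the values of $V_k$, $W_k$, $\varepsilon_k$ and $L_{\sigma t}(\bar u_t;\mu_1)-\theta(u^*)$.

We use two elementary facts. For $P\succeq0$, expanding $\|z-z'\|_P^2\ge0$ gives

$$
2\langle P(z-z'),z'\rangle\le\|z\|_P^2-\|z'\|_P^2. \tag{5}
$$

The optimality condition of step 4 says that, for $k\ge0$ and all $y\in\mathcal Y$,

$$
\theta_2(y_{k+1})-\theta_2(y)\le\big\langle B^T(\lambda_{k+1/2}-r_{k+1})-T\Delta_{k+1},\ y_{k+1}-y\big\rangle. \tag{6}
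$$

**Lemma 1.** *For every $t\ge1$,*

$$
t\,L_{\sigma t}(\bar u_t;\mu_1)\le\sum_{k=1}^tL_\sigma(u_{k+1};\mu_k).
$$

*Proof.* By (2) and (3), the right side equals

$$
\sum_{k=1}^t\theta(u_{k+1})+\frac{\|\mu_{t+1}\|^2-\|\mu_1\|^2}{2\sigma}.
$$

The sum is at least $t\,\theta(\bar u_t)$ by convexity, and $\mu_{t+1}=\mu_1-\sigma t\,r(\bar u_t)$. Now apply (2) with $c=\sigma t$. ∎

It remains to bound $L_\sigma(u_{k+1};\mu_k)$. We measure the error of the inner loop by the convex function

$$
\varphi_k(h)=\theta_1(h)-\langle\lambda_k-Ah-By_k,\,Ah\rangle+\langle S(h-x_k),h\rangle.
$$

**Lemma 2.** *For every $k\ge0$, we have $E_k\,\varphi_k(x_{k+1})\le\varepsilon_k$.*

*Proof.* The mean of $g_m$ over $i_m$ is

$$
\nabla\theta_1(h_m)-A^T(\lambda_k-Ah_m-By_k)+S(h_m-x_k).
$$

Its inner product with $h_m$ is at least $\varphi_k(h_m)$, because $\theta_1$ is convex and $\theta_1(0)=0$. Since $0\in\mathcal X$, we also have $\|h_{m+1}\|\le\|h_m-\eta_kg_m\|$. Squaring and taking expectations gives

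$$
2\eta_kE_k\varphi_k(h_m)\le E_k\|h_m\|^2-E_k\|h_{m+1}\|^2+2\eta_k^2N_k.
$$

Average over $m=0,\dots,M_k-1$, and use $\|h_0\|\le D$ and the convexity of $\varphi_k$. ∎

**Lemma 3.** *Let $R_k=(\alpha-1)\|r_{k+1/2}\|^2+(\gamma-1)\|r_{k+1}\|^2$. For every $k\ge0$,*

$$
L_\sigma(u_{k+1};\mu_k)\le\varphi_k(x_{k+1})+\tfrac12\,(V_k-V_{k+1}+R_k).
$$

*Proof.* Write $a=Ax_{k+1}$, $v=By_k$ and $v'=By_{k+1}$. Then $\lambda_k=\mu_k+\alpha v$ and $\lambda_{k+1/2}=\mu_k-\alpha a$. The definition of $\varphi_k$, and (6) at $y=0$, give

$$
\begin{aligned}
\theta_1(x_{k+1})&=\langle\mu_k-a-(1-\alpha)v,\ a\rangle+\langle S(x_k-x_{k+1}),x_{k+1}\rangle+\varphi_k(x_{k+1}),\\
\theta_2(y_{k+1})&\le\langle\mu_k-(1+\alpha)a-v',\ v'\rangle+\langle T(y_k-y_{k+1}),y_{k+1}\rangle.
\end{aligned}
$$

Since $r_{k+1}=a+v'$ and $r_{k+1/2}=a+v$, the two leading inner products add up to

$$
\langle\mu_k,r_{k+1}\rangle-\|r_{k+1}\|^2+(1-\alpha)\langle a,v'-v\rangle,
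$$

and

$$
2\langle a,v'-v\rangle=\|r_{k+1}\|^2-\|r_{k+1/2}\|^2+\|v\|^2-\|v'\|^2.
$$

Add the two estimates, bound the $S$ and $T$ terms by (5), and add $-\langle\mu_k,r_{k+1}\rangle+\frac\sigma2\|r_{k+1}\|^2$ to both sides. The coefficient of $\frac12\|r_{k+1}\|^2$ on the right is $\sigma-2+(1-\alpha)=\gamma-1$, as claimed. ∎

**Lemma 4.** *For every $k\ge1$, we have $R_k\le W_k-W_{k+1}$.*

*Proof.* If $\gamma\le1$, then $R_k\le0$. Suppose that $\gamma>1$, which forces $\alpha<1$ by Assumption 3. Write $r=r_{k+1}$, $e=r_{k+1/2}$ and $d=r-e=B\Delta_{k+1}$.

Add (6) at $y=y_k$ to the same inequality for the previous iteration at $y=y_{k+1}$. Using $\lambda_{k+1/2}-\lambda_{k-1/2}=-\gamma r_k-\alpha e$ and (5), we obtain

$$
2\langle r+\alpha e,d\rangle\le2(1-\gamma)\langle r_k,d\rangle+\|\Delta_k\|_T^2-\|\Delta_{k+1}\|_T^2.
$$

The left side equals $(1+\alpha)(\|r\|^2-\|e\|^2)+(1-\alpha)\|d\|^2$. The first term on the right is at most $(1-\alpha)\|d\|^2+\frac{(1-\gamma)^2}{1-\alpha}\|r_k\|^2$. Cancel the terms in $\|d\|^2$ and multiply by $\frac{1-\alpha}{1+\alpha}$ to get

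$$
(1-\alpha)(\|r\|^2-\|e\|^2)\le W_k-W_{k+1}+\frac{(1-\gamma)^2}{1+\alpha}\|r\|^2.
$$

By Assumption 3, the last term is at most $(2-\alpha-\gamma)\|r\|^2$. Subtracting this quantity from the left side gives $R_k$. ∎

We can now prove the main theorem. We write $E=E_1$, so that $w_1$ is treated as given. One more expectation gives the unconditional statements.

**Theorem 1.** *Let Assumptions 1–3 hold, let $u^*$ be feasible, and put $C_t=\sum_{k=1}^tE\varepsilon_k+\frac12(V_1+W_1)$. For every $t\ge1$, Algorithm 1 satisfies*

$$
E\big[L_{\sigma t}(\bar u_t;\mu_1)\big]-\theta(u^*)\le\frac{C_t}{t}. \tag{7}
$$

*Consequently:*

*(a) For every $\lambda$, with $w^*=(u^*,\lambda)$,*

$$
E\big[\theta(\bar u_t)-\theta(u^*)-\langle\lambda,r(\bar u_t)\rangle\big]\le\frac1t\sum_{k=1}^tE\Big[\frac{D^2}{2\eta_kM_k}+\eta_kN_k\Big]+\frac{\|w_1-w^*\|_G^2+W_1}{2t}.
$$

*(b) For every $\rho\ge0$,*

$$
E\big[\theta(\bar u_t)-\theta(u^*)+\rho\|r(\bar u_t)\|\big]\le\frac1t\sum_{k=1}^tE\Big[\frac{D^2}{2\eta_kM_k}+\eta_kN_k\Big]+\frac{\max_{\|\lambda\|\le\rho}\|w_1-(u^*,\lambda)\|_G^2+W_1}{2t}.
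$$

*(c) For every $\rho\ge0$ and $t>2\rho/\sigma$,*

$$
E\big[\theta(\bar u_t)-\theta(u^*)+\rho\|r(\bar u_t)\|^2\big]\le\frac{C_t}{t}+\frac{\|\mu_1\|^2}{2(\sigma t-2\rho)}.
$$

*If $\eta_k=\dfrac1{N_k(k+1)^\delta}$ and $M_k=\lceil N_k(k+1)^{2\delta}\rceil$ with $\delta>1$, then all these bounds are $O(1/t)$.*

*Proof.* In the normalized problem, Lemmas 1, 3 and 4, together with $V_{t+1},W_{t+1}\ge0$, give

$$
t\,L_{\sigma t}(\bar u_t;\mu_1)\le\sum_{k=1}^t\varphi_k(x_{k+1})+\tfrac12(V_1+W_1).
$$

Taking expectations and applying Lemma 2 proves (7), which is unaffected by the normalization.

Return to the original variables and write $\bar r=r(\bar u_t)$. For every outcome and every $\lambda$,

$$
\theta(\bar u_t)-\langle\lambda,\bar r\rangle-L_{\sigma t}(\bar u_t;\mu_1)=\langle\mu_1-\lambda,\bar r\rangle-\frac{\sigma t}2\|\bar r\|^2\le\frac{\|\mu_1-\lambda\|^2}{2\sigma t}.
$$

With (7) and (4), this proves (a). Maximizing over $\|\lambda\|\le\rho$ before taking expectations proves (b). Part (c) follows in the same way from

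$$
\theta(\bar u_t)+\rho\|\bar r\|^2-L_{\sigma t}(\bar u_t;\mu_1)=\langle\mu_1,\bar r\rangle-\frac{\sigma t-2\rho}2\|\bar r\|^2\le\frac{\|\mu_1\|^2}{2(\sigma t-2\rho)}.
$$

Finally, the stated schedule gives $\varepsilon_k\le(1+D^2/2)(k+1)^{-\delta}$. Hence $\sum_{k\ge1}\varepsilon_k\le(1+D^2/2)/(\delta-1)$, and $C_t$ is bounded in $t$. ∎

**Relation to the statements in [8, 10].** Part (b) is the explicit estimate of [8, Theorem 1], read as in [10], where the residual norm is not squared. Part (c) gives the rate for the squared residual displayed in [8]. Part (a) is the variational estimate of [10], whose term $\langle\bar w_t-w^*,F(w^*)\rangle$ equals $-\langle\lambda,r(\bar u_t)\rangle$ for feasible $u^*$. The coefficients in $W_1$ are left unspecified in the theorem of [8]. Ours are no larger than those in the proof of [4, Theorem 3.2].

Two details of the statement in [8] need care.

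- The multiplier in $w^*$ must range over the ball of radius $\rho$, as it does in [10], and cannot be fixed at a dual solution. Indeed, add $\langle p,r(u)\rangle$ to the objective and an arbitrary vector $p$ to $\lambda_0$. The primal iterates and the distance from $w_1$ to the corresponding saddle point do not change, but the left side of (b) or (c) changes by $\langle p,E\,r(\bar u_t)\rangle$.
- The schedule displayed in [8] has $\eta_kM_k=1$, so its $\varepsilon_k$ are not summable. We use the schedule of [12], which carries the exponent $\delta>1$ mentioned in [8].

## 5 Conclusion

In the multiplier $\mu_k=\lambda_k-\alpha\beta B(y_k-y^*)$, SS-PRSM is a method of multipliers whose splitting errors telescope. This gives the single bound (7), and the ergodic estimates follow from it. The inner solver enters only through Lemma 2. An exact $x$-update satisfies $\varphi_k(x_{k+1})\le0$ by its optimality condition, so the same proof gives the ergodic rate of the batch method of [4], with $\varepsilon_k=0$ and without Assumption 2.
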